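# Hypervolume-Optimal μ-Distributions and Their Limit Density: Sharp Error Bounds and the Influence of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The search bias of the weighted hypervolume indicator is commonly described by a density. On a bi-objective Pareto front, the μ points maximizing the indicator are expected to be spread in proportion to the square root of absolute slope times weight. This density is also used to predict how many points fall on a given arc, but it comes without an error bound.

In this paper, we determine the worst-case order of this error for connected bi-objective fronts, smooth positive weights, and reference points strictly worse than the nadir point. Measured in numbers of points, the order is $\mu^{1/2}$ for convex or concave fronts and $\mu^{2/(\alpha+1)}$ for fronts of Hölder smoothness $\alpha>1$. It drops to $\mu^{(3-\alpha)/2}$ if $1<\alpha\le3$ and the slope is bounded away from zero. The upper and lower bounds match up to constant factors. Moreover, the first two orders are attained, up to logarithmic factors, by fixed fronts for *all* large μ. For $C^3$ fronts with nonzero slope, we derive the next term of the density, which depends on the curvature and favors convex regions. Last, we show that the error is unbounded for the unweighted indicator on ZDT1, ZDT2, and DTLZ2, and compute its logarithmic term exactly.

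*Key words:* multiobjective optimization, hypervolume indicator, optimal μ-distributions, limit density, discrepancy, lower bounds

## 1. Introduction

A hypervolume-based algorithm with population size μ looks for μ points that together dominate as much weighted volume as possible. These sets, called *optimal μ-distributions*, express the preferences built into the indicator. They are known exactly for few fronts, such as lines (Brockhoff, 2010) and hyperbolas (Friedrich et al., 2015), and more recent exact results again concern linear fronts (Shang et al., 2022; Emmerich, 2026). For general fronts, Bringmann and Friedrich (2010) bound their approximation ratio, which does not tell how many points an arc receives.

The standard tool for that question is the limit density of Auger et al. (2009, 2012). On a front $y=f(x)$ with weight $w$, it is proportional to $\sqrt{-f'(x)\,w(x,f(x))}$. Its derivation assumes convergence to a regular density and conjectures that optimization and limit can be interchanged. Since only slope and weight appear in the formula, it has been taken to contradict the belief that convex regions are favored (Zitzler and Thiele, 1998). It is also applied to finite populations: Auger et al. (2012, Example 7) predict 24.78 of 100 points on an arc of ZDT2 and observe 24. Such agreement suggests that the prediction might always be correct up to a few points.

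Limit densities of this kind are classical in polygonal approximation and quantization (McClure and Vitale, 1975; Gruber, 2004; Xu and Berger, 2019). Higher-order expansions are known for extremal polygons of smooth, positively curved ovals (Marvizi and Melrose, 1982; Ludwig, 1994). We are not aware of earlier upper or lower bounds on the growth of the counting error for the hypervolume.

In this paper, we show how far the density result can be strengthened. For two objectives and any smooth positive weight, we

- bound the counting error on convex, concave, and Hölder smooth fronts, which also proves the conjectured convergence for these classes. Furthermore, we
- construct matching lower bounds, including one convex front on which the prediction is off by at least $c\sqrt\mu/\ln^2\mu$ points for every large μ, and show that continuous differentiability alone gives no rate. In addition, we
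- derive the curvature correction for $C^3$ fronts with nonzero slope and the logarithmic correction caused by power-law extremes. Last, we
- apply these corrections to standard test problems.

Section 2 introduces the notation and two basic lemmas. Section 3 contains the upper and lower bounds, and Sec. 4 the correction terms. Test problems are treated in Sec. 5, followed by conclusions in Sec. 6. The longer proofs are given in full in the appendix.

## 2. The Counting Error: General Aspects and Notations

Both objectives are minimized. A *front* is a strictly decreasing, absolutely continuous function $f:[0,1]\to\mathbb R$, and we call $g=-f'$ its slope. We fix a positive weight $w\in C^\infty(\mathbb R^2)$. Reference points always satisfy $r_1>1$ and $r_2>f(0)$.

Points on the front are identified with their first coordinates. For finite $A\subset[0,1]$, the hypervolume $I_{H,w}(A)$ is the integral of $w$ over $\bigcup_{x\in A}[x,r_1]\times[f(x),r_2]$. Its maximum $V_\mu$ over sets of μ points is attained and increases strictly with μ (Auger et al., 2012, Theorem 1 and Proposition 2).

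For an interval $J$, let

$$s(J)=\int_J\sqrt{g(x)\,w(x,f(x))}\,dx,\qquad s(x)=s([0,x]),\qquad L=s(1). \tag{1}$$

The limit density is $\delta=s'/L$, with distribution function $F=s/L$.

**Definition 1** (Counting error). *The counting error of a set $A$ of μ points is*

$$D(A)=\sup_J\Big|\,|A\cap J|-\mu\int_J\delta(x)\,dx\Big|, \tag{2}$$

*where $J$ ranges over all subintervals of $[0,1]$.*

For $\alpha>0$ and $d=\lceil\alpha\rceil-1$, the norm $\|f\|_\alpha$ is $\max_{j\le d}\sup|f^{(j)}|$ plus the Hölder constant of $f^{(d)}$ with exponent $\alpha-d$. The letters $c,C$ denote positive constants that may change between lines, and $\asymp$ means equality up to such constants. They never depend on μ or on the reference point.

The first step is to replace the cardinality constraint by a price per point. This device is known from $k$-link shortest paths (Aggarwal et al., 1994), which Kuhn et al. (2016) connected to hypervolume subset selection. The weight left undominated between neighboring points $a<b$ is

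$$\Phi(a,b)=\int_a^b\int_{f(x)}^{f(a)}w(x,y)\,dy\,dx. \tag{3}$$

A *chain* is a finite increasing sequence.

**Lemma 1.** *For every optimal μ-distribution $A$, there is an $h>0$ with the following properties.*

*(O1) If $a<b$ belong to $A$, then $A\cap[a,b]$ minimizes $\sum_i\big(\Phi(x_i,x_{i+1})+h^2/2\big)$ over all chains from $a$ to $b$, with any number of steps.*

*(O2) If $A$ misses $(a,b)$ and $a<x<b$, then $[x,b]\times[f(x),f(a)]$ has weight at most $h^2/2$.*

*(O3) For all $a<b$, we have $|A\cap[a,b]|\le2+2\Phi(a,b)/h^2$.*

*Proof.* Merge optimal sets of sizes $\mu-1$ and $\mu+1$ into a sorted list, keeping repetitions, and deal its entries alternately to two new sets. The front points dominating a given objective vector form an interval. If this interval meets both old sets, it contains two consecutive entries and thus meets both new sets. If it meets one old set, it meets at least one new set. Integration gives $V_{\mu-1}+V_{\mu+1}\le2V_\mu$ for every $\mu\ge1$, where $V_0=0$.

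With $h^2/2=V_\mu-V_{\mu-1}$, the set $A$ therefore maximizes $I_{H,w}(A)-|A|h^2/2$ over all finite sets. Replacing a subchain gives (O1), and inserting $x$ gives (O2). Deleting all but the outermost points of $A\cap[a,b]$ gives (O3). □

From now on, $A$ is an optimal μ-distribution and $h$ is as in Lemma 1. For intervals $J$ and $J'$, define

$$E(J)=|A\cap J|-s(J)/h,\qquad R(J)=\sup_{J'\subseteq J}|E(J')|,\qquad R=R([0,1]).$$

The quantity $R(J)$ is subadditive when $J$ is cut into intervals. The difference in Eq. 2 equals $E(J)-E([0,1])\,s(J)/L$. Hence

$$D(A)\le2R. \tag{4}$$

Conversely, suppose that some interval $J_0$ has $s(J_0)\ge cL$ and $|E(J_0)|\le C$. Using the same identity first for $J_0$ and then for arbitrary $J$ gives

$$R\le C\,(D(A)+1). \tag{5}$$

We call $J=[a,b]$ *negligible* if $(b-a)(f(a)-f(b))\le Ch^2$. In that case $R(J)=O(1)$, by (O3) and the Cauchy–Schwarz inequality in Eq. 1.

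To *rescale $J=[a,a+\ell]$ with unit $G$* means to substitute $x=a+\ell\tilde x$ and $y=f(a)+\ell G\tilde y$ in the front and in the weight. This divides $g$ by $G$, divides $\Phi$ by $\ell^2G$, and divides $s$ and $h$ by $\ell\sqrt G$. It preserves $E$ and (O1)–(O3). In all our uses, $|f|$ and $\ell G$ are bounded. On bounded sets, the rescaled weights are then uniformly bounded above and away from zero, with uniformly bounded derivatives of each order.

**Lemma 2.** *Suppose that $1/M\le g\le M$ after rescaling $J$. Then every subinterval of $J$ that misses $A$ has $s$-length at most $Ch$. Moreover,*

$$R(J)\le C\,(1+s(J)/h)^\theta$$

*holds with $\theta=1/2$ if $g$ is monotone on $J$. It holds with $\theta=(3-\alpha)/2$ if $1<\alpha\le3$ and the rescaled slope satisfies $\|g\|_{\alpha-1}\le M$. The constants depend only on $M$, $\alpha$, $w$, and a bound on $|f|$.*

*Proof.* The idea is to compare $A$ with a chain whose steps have equal $s$-length. See Appendix 7.1. □

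## 3. Accuracy of the Limit Density

### 3.1. Upper Bounds

**Theorem 1** (Upper bounds). *Let $f$ be a front with $|f|\le M$ and $L\ge1/M$. For every reference point, every optimal μ-distribution satisfies $D(A)\le C\mu^\theta$, where*

*(a) $\theta=1/2$ if $f$ is convex or concave;*

*(b) $\theta=2/(\alpha+1)$ if $\alpha>1$ and $\|f\|_\alpha\le M$;*

*(c) $\theta=(3-\alpha)/2$ if $1<\alpha\le3$, $\|f\|_\alpha\le M$, and $g\ge1/M$.*

*The constant $C$ depends only on $M$, $\alpha$, and $w$.*

*Proof.* It suffices to show

$$R\le C(1+1/h)^\theta. \tag{6}$$

Indeed, $L/h\le\mu+R$ and $\theta<1$ then imply $1/h\le C\mu$, and Eq. 4 finishes the proof. Case (c) is Lemma 2. Case (b) requires a decomposition around the small values of $g$ and is proved in Appendix 7.2.

In case (a), take $g$ to be the one-sided slope, which is monotone. The interval $J_j=\{2^j\le g<2^{j+1}\}$, $j\in\mathbb Z$, has length at most $\min(1,2M2^{-j})$. Thus $s(J_j)\le C2^{-|j|/2}$. Let $m=\lceil2\log_2(2+1/h)\rceil$. The intervals $\{g<2^{-m}\}$ and $\{g\ge2^{m+1}\}$ are negligible. Applying Lemma 2 to each remaining $J_j$, with unit $2^j$, gives

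$$R\le C+C\sum_{|j|\le m}\big(1+2^{-|j|/4}h^{-1/2}\big)\le C(1+1/h)^{1/2}.\qquad\square$$

Since $|\mu-L/h|\le R$, Eq. 6 also shows that $h\asymp1/\mu$ for large μ.

### 3.2. Lower Bounds

Small periodic features of a front can lock the points to their own period, although the density calls for a slightly different spacing. This mechanism is known for elastic chains in periodic potentials (Frank and van der Merwe, 1949; Aubry, 1983). We prove the quantitative version needed here in Appendix 7.3.

#### 3.2.1. Given Number of Points

Fix a smooth 1-periodic function $\psi:\mathbb R\to[0,1]$ that vanishes near the integers and equals 1 on $[1/4,3/4]$. Let $f_0$ be a front whose slope on $J=[a,a+\ell]$ is affine with values in $[G,2G]$. Write $g_0,s_0,L_0,\Phi_0$ for the quantities belonging to $f_0$. For positive integers $n$ and $N$, define the *ripple*

$$\varphi(x)=\frac{\ell G}{nN^2}\,\psi\Big(\frac{s_0([a,x])}{h_0}\Big)\quad(x\in J),\qquad h_0=\frac{s_0(J)}n, \tag{7}$$

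and set $\varphi=0$ outside $J$. The chain rule and interpolation between consecutive derivatives give

$$|\varphi^{(j)}|\le C_j\frac G{N^2}\Big(\frac n\ell\Big)^{j-1},\qquad\|\varphi\|_\alpha\le C_\alpha\frac G{N^2}\Big(\frac n\ell\Big)^{\alpha-1}\quad(\alpha\ge1). \tag{8}$$

For large $N$, the function $f_0+\varphi$ is therefore a front, and its $s$-lengths differ from those of $f_0$ by factors $1+O(N^{-2})$.

**Lemma 3.** *There are constants $\tau_0\in(0,1]$ and $c,C>0$, depending only on $w$, such that the following holds with $\tau=\tau_0/N$. Let $f$ be a front with $|f|\le3$ that equals $f_0+\varphi$ on $J$ and whose slope on $[3/4,1]$ is affine with values in $[1,2]$. If $N\ge C$, $n/N\ge C$, and*

$$1+\tfrac58\tau\le\frac L{\mu h_0}\le1+\tfrac78\tau, \tag{9}$$

*then $\mu\ge n/4$, and every optimal μ-distribution has $D(A)\ge cn/N$.*

*Proof.* See Appendix 7.4. □

**Theorem 2** (Matching lower bounds). *Consider the convex fronts, the concave fronts, or one of the classes (b) and (c) of Theorem 1, with $M$ sufficiently large in terms of $\alpha$ and $w$. For every large μ, the class contains a $C^\infty$ front on which every optimal μ-distribution, for every reference point, satisfies $D(A)\ge c\mu^\theta$. Here θ is the exponent of Theorem 1.*

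*Proof.* Case (c) with $\alpha=3$ is trivial, because a one-point interval gives $D(A)\ge1$. In the other cases, we choose $f_0$ with $f_0(1)=0$ and add a ripple on $J=[0,1/2]$ with

$$n=\big\lfloor(1+\tfrac34\tau)\,\mu\,s_0(J)/L_0\big\rfloor.$$

Then $L/(\mu h_0)=(1+\frac34\tau)(1+O(N^{-2}+n^{-1}))$. Hence Eq. 9 holds as soon as $N$ and $n/N$ are large.

For (a), take $g_0=2-x$ or $g_0=1+x$, with $G=1$ and $N=\lceil K\sqrt\mu\rceil$. Here $n\asymp\mu$. For a large constant $K$, Eq. 8 gives $|\varphi''|<1$, so convexity or concavity is preserved.

For (b), take $G=\mu^{-2(\alpha-1)/(\alpha+1)}$ and $g_0=G+\chi$. Here $\chi$ is a fixed smooth function with values in $[0,1]$ that equals 0 on $J$ and 1 on $[3/4,1]$. Let $N$ be a large constant. Then $n\asymp\mu\sqrt G=\mu^{2/(\alpha+1)}$, and $\|\varphi\|_\alpha\le CGn^{\alpha-1}\le C$.

For (c), take $g_0=G=1$ and $N=\lceil\mu^{(\alpha-1)/2}\rceil$. Then $n\asymp\mu$, $\|\varphi\|_\alpha\le C$, and $g\ge1/2$.

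In each case $n/N\asymp\mu^\theta$, and Lemma 3 applies. □

**Remark 1.** In case (a), the unperturbed parabola has bounded counting error by Theorem 1(c). The ripple has height $O(\mu^{-2})$ and changes every predicted count by $O(1)$. Nevertheless, it changes an actual count by at least $c\sqrt\mu$.

#### 3.2.2. Fixed Front and Number of Points Going to Infinity

The fronts of Theorem 2 are tuned to one value of μ. The next theorem shows that large errors persist when the front is chosen first.

**Theorem 3** (Lower bounds for fixed fronts). *The following bounds hold for all reference points and all optimal μ-distributions.*

*(a) There is a convex front with $1/2\le g\le1$ such that $D(A)\ge c\sqrt\mu/\ln^2\mu$ for all large μ.*

*(b) For every $\alpha>1$, there is a front with $\|f\|_\alpha<\infty$ such that $D(A)\ge c\,\mu^{2/(\alpha+1)}/\ln^3\mu$ for all large μ.*

*(c) For $1\le\alpha<3$ and every sequence $\varepsilon_\mu\to0$, there is a $C^1$ front with $\|f\|_\alpha<\infty$ and $1/2\le g\le3/2$ such that $D(A)\ge\varepsilon_\mu\,\mu^{(3-\alpha)/2}$ for infinitely many μ.*

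*Proof.* Different arcs of the front serve different population sizes. Part (a) uses countably many corners, and parts (b) and (c) use ripples. See Appendix 7.5. □

For $\alpha=1$, part (c) says that no rate for $D(A)/\mu\to0$ is valid for all continuously differentiable fronts, even with a constant that depends on the front.

## 4. Influence of the Curvature and of the Extremes

### 4.1. Fronts With Finite Nonzero Slope

On $C^3$ fronts with $g>0$, the counting error is bounded by Theorem 1(c). It can then be described explicitly. Define

$$\beta(x)=\frac16\left(-\frac{f''(x)}{f'(x)}+\frac{\partial_xw-f'(x)\,\partial_yw}{w}\right),\qquad\bar\beta=\int_0^1\beta(x)\,dx, \tag{10}$$

where $w$ and its derivatives are evaluated at $(x,f(x))$.

**Theorem 4** (Second term of the density). *Let $f\in C^3[0,1]$ with $g>0$ on $[0,1]$, and fix the reference point. As $\mu\to\infty$, every optimal μ-distribution $x_1<\dots<x_\mu$ satisfies, uniformly in $i$,*

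$$i-1=(\mu-1-\bar\beta)\,F(x_i)+\int_0^{x_i}\beta(x)\,dx+o(1). \tag{11}$$

*Proof.* We expand the stationarity condition to third order and sum it twice. See Appendix 7.6. □

**Remark 2.** For $w=1$, we have $\int_a^b\beta=\frac16\ln\big(g(a)/g(b)\big)$. This is positive on strictly convex arcs and negative on strictly concave ones. The preference for convex regions suspected by Zitzler and Thiele (1998) thus exists, but at an order that the limit density cannot detect.

### 4.2. Fronts With Power-Law Extremes

If the slope tends to zero or infinity at an extreme, the integral of β diverges. The correction then grows with μ.

**Theorem 5** (Logarithmic correction). *Let the front $f$ be $C^4$ with $g>0$ on $(0,1)$. Suppose that for each extreme $e\in\{0,1\}$ there is a $p_e>0$ such that, as $x\to e$,*

$$g(x)\asymp|x-e|^{p_e-1},\qquad g^{(j)}(x)=O\big(|x-e|^{p_e-1-j}\big)\quad(j=1,2,3).$$

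*Set $\gamma_0=\dfrac{1-p_0}{3(1+p_0)}$ and $\gamma_1=\dfrac{p_1-1}{3(p_1+1)}$. For fixed $x\in(0,1)$, every optimal μ-distribution satisfies, uniformly in the reference point,*

$$|A\cap[0,x]|=\mu F(x)+\big(\gamma_0-(\gamma_0+\gamma_1)F(x)\big)\ln\mu+O(1). \tag{12}$$

*Proof.* See Appendix 7.7. □

## 5. Application to Multiobjective Test Problems

We take $w=1$ and the front shapes listed by Auger et al. (2012). For fixed $x\in(0,1)$, Theorem 5 gives the following differences between the actual and the predicted number of points in $[0,x]$, each up to $O(1)$.

| Problems | $f(x)$ | $(p_0,p_1)$ | Difference |
|---|---|---|---|
| ZDT1, ZDT4 | $1-\sqrt x$ | $(1/2,\,1)$ | $\frac19(1-x^{3/4})\ln\mu$ |
| ZDT2 | $1-x^2$ | $(2,\,1)$ | $-\frac19(1-x^{3/2})\ln\mu$ |
| DTLZ2–4, WFG4–9 | $\sqrt{1-x^2}$ | $(2,\,1/2)$ | $\frac19(2F(x)-1)\ln\mu$ |

The counting error is therefore unbounded on all these problems. It grows slowly, however. Since $\frac19\ln100\approx0.51$, this is consistent with the close agreement reported on ZDT2 for $\mu=100$.

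The front of ZDT6 is that of ZDT2 restricted to $x\ge x_{\min}\approx0.2808$, so its slope does not vanish. Theorem 4 applies after an affine change of $x$. In the original coordinate, $\beta(x)=-1/(6x)$ and $\bar\beta\approx-0.21$.

## 6. Conclusions

The limit density predicts point counts up to a bounded error on $C^3$ fronts with nonzero slope. We have determined the worst-case loss when the smoothness is lowered, when the slope may vanish, and when only convexity or concavity is known. No smooth positive weight and no reference point beyond the nadir point improves the resulting exponents. In particular, the exponent $1/2$ cannot be lowered for convex fronts, even if the front is fixed and the population sizes are chosen favorably.

We have not determined the best logarithmic factors in Theorem 3(a) and (b). We also do not know whether one front can attain the exponent of Theorem 3(c) for all large μ. The case of more than two objectives remains open.

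## 7. Appendix

### 7.1. Proof of Lemma 2

We use $s$ as the coordinate on the front, also for the arguments of Φ. Put $X=s^{-1}$, $Y=f\circ X$, and $W=w(X,Y)$. Substituting $x=X(\sigma')$ and $y=Y(\sigma)$ in Eq. 3 gives

$$\Phi(t,t')=\iint_{t\le\sigma\le\sigma'\le t'}\kappa(\sigma,\sigma')\,d\sigma\,d\sigma',\qquad\kappa(\sigma,\sigma')=\sqrt{\frac{g(X(\sigma))}{g(X(\sigma'))}}\;\frac{w(X(\sigma'),Y(\sigma))}{\sqrt{W(\sigma)W(\sigma')}}. \tag{13}$$

Note that $\kappa(\sigma,\sigma)=1$. After rescaling, $\kappa\asymp1$ and $s(J)\asymp1$. For a gap of $s$-length Δ, the rectangle in (O2) at its $s$-midpoint has weight at least $c\Delta^2$. Hence $\Delta\le Ch$. If $h\ge1$, then $J$ is negligible, so we assume $h<1$.

**Step 1: expansion of the cost.** Let $q(\sigma)=\partial_2\kappa(\sigma,\sigma)$ if $\alpha>2$, and $q=0$ otherwise. On a step $[t,t']$ of length Δ, the Hölder assumption gives $\kappa(\sigma,\sigma')=1+q(t)(\sigma'-\sigma)+O(\Delta^{\alpha-1})$. Therefore

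$$\Phi(t,t')=\frac{\Delta^2}2+\frac{\Delta^2}6\int_t^{t'}q+O(\Delta^{\alpha+1}). \tag{14}$$

Let $0<\eta\le1$, and consider any chain $t_0<\dots<t_m$ with steps $\Delta_i=O(\eta)$. We have $(\Delta^2+\eta^2)/2=\eta\Delta+(\Delta-\eta)^2/2$ and

$$\Big|\frac{\Delta^2-\eta^2}6\int_t^{t'}q\Big|\le C\eta\Delta|\Delta-\eta|\le\frac{(\Delta-\eta)^2}4+C\eta^3\Delta.$$

Summing Eq. 14 thus gives, for some $\lambda\in[1/4,3/4]$ depending on the chain,

$$\sum_i\Big(\Phi(t_i,t_{i+1})+\frac{\eta^2}2\Big)=\eta(t_m-t_0)+\frac{\eta^2}6\int_{t_0}^{t_m}q+\lambda\sum_i(\Delta_i-\eta)^2+O(\eta^\alpha). \tag{15}$$

If $g$ is monotone, Eq. 13 gives $\Phi=\Delta^2/2+O(\Delta^3+\Delta^2\operatorname{osc}g)$, where the oscillation is taken over the open step. These oscillations sum to at most $M$. So Eq. 15 holds with $q=0$ and $\alpha=2$.

**Step 2: comparison.** Let $J'\subseteq J$. If $J'$ contains at most one point of $A$, the gap bound gives $E(J')=O(1)$. Otherwise, let $t_0<\dots<t_m$ be its points, and put $T=t_m-t_0$ and $m'=\lceil T/h\rceil\le C/h$. The gap bound gives $E(J')=m-T/h+O(1)$.

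The chain with the same ends and $m'$ equal steps costs at most $Cm'h^2$ and has $\sum(\Delta-h)^2\le h^2/m'$. By (O1), the first fact implies $m\le Cm'$. By (O1) and Eq. 15 with $\eta=h$, the second implies $\sum_i(\Delta_i-h)^2\le C(h^2/m'+h^\alpha)$. The Cauchy–Schwarz inequality now yields

$$(m-T/h)^2\le\frac m{h^2}\sum_i(\Delta_i-h)^2\le C(1+m'h^{\alpha-2})\le Ch^{\alpha-3}.\qquad\square$$

### 7.2. Proof of Theorem 1(b)

We may assume $h<1$. Put $\nu=\alpha-1$, $d=\lceil\nu\rceil-1$, and $\ell_0=h^{2/(\nu+2)}$. We have to show $R\le C/\ell_0$. We use a stopping-time decomposition of the kind applied to nonnegative functions by Fefferman and Phong (1978).

Let $T(x,t)=\max_{j\le d}t^j|g^{(j)}(x)|$. For every interval $I$ of length $t$ and every $x\in I$, Taylor's formula and the equivalence of norms on polynomials of degree at most $d$ give

$$c_1T(x,t)-Mt^\nu\le\max_Ig\le C_1T(x,t)+Mt^\nu. \tag{16}$$

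Set $K_1=\max(2,2M/c_1)$ and $K=M+C_1K_1$.

**Step 1: bisection.** Bisect $[0,1]$ repeatedly, stopping at an interval $J$ of length $\ell$ when $\ell\le\ell_0$ or $\max_Jg>K\ell^\nu$. The process does not stop at $[0,1]$. By considering its parent, every final interval satisfies $\ell>\ell_0/2$ and $\max_Jg\le K(2\ell)^\nu$.

It suffices to prove $R(J)\le C\ell/\ell_0$ for each final interval. If $\ell\le\ell_0$, then $J$ is negligible and the bound holds. Otherwise, rescale $J$ with unit $\ell^\nu$. This preserves the Hölder constant of $g^{(d)}$, and hence Eq. 16. After rescaling, $K<\max g\le2^\nu K$, and $h$ becomes $\tilde h=(\ell_0/\ell)^{(\nu+2)/2}<1$.

**Step 2: properties of the rescaled slope.** Eq. 16 with $t=1$ gives $K_1\le T(x,1)\le C$ for all $x$. Thus $T(x,t)\ge K_1t^\nu$ for $t\le1$. Using Eq. 16 again, we get $\max_Ig\asymp T(x,t)$ for all $I$ and all $x\in I$. This has two consequences:

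1. Adjacent intervals of equal length have comparable maxima of $g$.
2. Rescaling any $I$ with unit $\max_Ig$ gives $\|g\|_\nu\le C$.

The derivatives $g^{(j)}$, $j\le d$, have a uniform modulus of continuity, and $T(x,1)\ge2$. So $[0,1]$ splits into $O(1)$ pieces, on each of which $|g^{(j)}|\ge1$ for one fixed $j\le d$.

**Step 3: counting.** Let $\vartheta=\max(0,1-\nu/2)$. On a piece with $j=0$, Lemma 2 with smoothness $\min(\alpha,3)$ bounds $R$ by $C\tilde h^{-\vartheta}$.

On a piece with $j\ge1$, Rolle's theorem shows that $g'$ has at most $j-1$ zeros. The piece thus splits into at most $j$ intervals on which $g$ is monotone. Consider one of them, $[a,a+t]$, and suppose that $g$ increases; the other case is symmetric. Let $I_i=[a+2^{-i}t,\,a+2^{1-i}t]$ for $1\le i\le m=\lceil\log_2(1/\tilde h)\rceil$.

The minimum of $g$ on $I_i$ equals its maximum on $[a,a+2^{-i}t]$. By property 1, it is comparable to $\max_{I_i}g$. Together with property 2, this makes Lemma 2 applicable, so $R(I_i)\le C(1+2^{-i}/\tilde h)^\vartheta$. The remaining interval has length at most $\tilde h$ and is negligible. Altogether,

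$$R(J)\le C\big(1+\ln(1/\tilde h)+\tilde h^{-\vartheta}\big)\le C\ell/\ell_0,$$

because $\vartheta(\nu+2)/2=\max(0,1-\nu^2/4)\le1$. □

### 7.3. A Locking Lemma

**Lemma 4.** *For $B,B'\ge2$, there are $\tau_0\in(0,1]$ and $C$ with the following property. Let $N\ge2B$ and $n\ge2N$ be integers, and let $a\in[0,B]$ and $b\in[n-B,n]$. Suppose that the chains $a=u_0<\dots<u_m=b$ with steps at most $B$ have costs of the form*

$$\mathrm{const}+\lambda\sum_i(u_{i+1}-u_i-1)^2+\sum_iP(u_i,u_{i+1})+\varepsilon m+e, \tag{17}$$

*where $0\le\varepsilon\le2\tau_0/N$ is fixed, while $\lambda\in[1/4,3/4]$ and $|e|\le B'/N$ may depend on the chain. Assume that $P\ge0$ and that*

*(P1) $P(j,j+1)=0$ for integers $j$;*

*(P2) $\sum P\le B'/N$ along any $N$ consecutive steps with lengths in $[1/2,3/2]$;*

*(P3) $\sum P\ge1/(B'N)$ along any $2N$ such steps whose nodes all have distance at least $1/4$ from $\mathbb Z$.*

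*Then every chain of minimum cost has $m\ge n-C$.*

*Proof.* Call $v_i=u_i-i$ the *phase* of node $i$. Consider the chain with $n$ steps whose phase moves linearly from $a$ to 0 in the first $N$ steps, stays at 0, and moves linearly to $b-n$ in the last $N$ steps. Its steps lie in $[1/2,1]$. By (P1) and (P2), it costs at most $\mathrm{const}+\varepsilon n+C/N$. A minimizer therefore satisfies

$$\frac14\sum_i(v_{i+1}-v_i)^2+\sum_iP(u_i,u_{i+1})\le\varepsilon(n-m)+\frac CN. \tag{18}$$

Assume $m\le n$. Since $v_m-v_0\ge n-m-2B$, the phase crosses at least $n-m-2B-2$ windows $[j+\frac14,j+\frac34]$ with $j\in\mathbb Z$. For each of them, let $l$ be the first index with $v_l\ge j+\frac34$, and let $i<l$ be the last index before it with $v_i\le j+\frac14$.

If $l-i\le2N+1$, consider the overlaps of these $l-i$ phase steps with the window. Their lengths sum to at least $1/2$, so their squares sum to at least $1/(12N)$. If $l-i\ge2N+2$, then $2N$ consecutive steps have both phases inside the window, and (P3) applies to them.

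These contributions can be added over the windows. Indeed, the squared overlaps of one step with disjoint windows sum to at most its squared phase increment, and a step lies inside at most one window. The left-hand side of Eq. 18 is thus at least $c_2(n-m-2B-2)/N$, where $c_2=\min(1/48,1/B')$. Choosing $\tau_0=c_2/4$ gives $n-m\le C$. □

### 7.4. Proof of Lemma 3

For large $N$, we have $L\ge s_0(J)/2$. Eq. 9 then gives $\mu\ge L/(2h_0)\ge n/4$. Lemma 2 with $\alpha=3$ shows that Eq. 5 applies with $J_0=[3/4,1]$. As $n/N$ is large, it suffices to prove $R\ge cn/N$.

**Case 1: $h/h_0\notin[1+\tau/2,\,1+\tau]$.** Eq. 9 gives $|L/(\mu h)-1|\ge\tau/16$. Hence $R\ge|\mu-L/h|\ge\tau n/64$.

**Case 2: $h/h_0\in[1+\tau/2,\,1+\tau]$.** Rescale $J$ with unit $G$, so that $h_0\asymp1/n$. Use the coordinate $u=s_0/h_0\in[0,n]$, measured from the left end of $J$. By Lemma 2, all gaps of $A$ in $J$, including those at the ends, have $u$-length at most a constant $B$. For $x<x'$ in $J$,

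$$\Phi(x,x')=\Phi_0(x,x')+\int_x^{x'}\!\!\int_{f_0(x)}^{f(x)}w(\xi,y)\,dy\,d\xi-\int_x^{x'}\!\!\int_{f_0(\xi)}^{f(\xi)}w(\xi,y)\,dy\,d\xi.$$

The sum of the last term along a chain depends only on the ends of the chain. Write the middle term as $h_0^2P(u,u')$. By Eq. 7,

$$P(u,u')\asymp N^{-2}\,\psi(u)\,(u'-u),$$

which implies (P1)–(P3).

Apply Eq. 15 to $\Phi_0$ with $\eta=h_0$ and $\alpha=3$. After division by $h_0^2$, the cost in (O1) takes the form of Eq. 17, with $e=O(1/n)$ and $\varepsilon=(h^2/h_0^2-1)/2\in[0,2\tau]$. The constants $B$ and $B'$ do not depend on $\tau_0\le1$, so we can take $\tau_0$ from Lemma 4. That lemma gives $|A\cap J|\ge n-C$.

On the other hand, for large $N$,

$$\frac{s(J)}h\le\frac{n(1+CN^{-2})}{1+\tau/2}\le n\Big(1-\frac\tau4\Big).$$

Therefore $R\ge E(J)\ge\tau n/4-C\ge cn/N$. □

### 7.5. Proof of Theorem 3

**Part (a), construction.** Let $\rho\in(0,1/4]$ be a constant fixed below. Starting at $(0,1)$ with $g=1$, we concatenate blocks $(k,j)$ in lexicographic order, for $k\ge k_0$ and $0\le j\le\lceil4/\rho\rceil$. Block $(k,j)$ consists of $m_k=\lceil2^k/k^2\rceil$ line segments, each of $s$-length

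$$S_{k,j}=2^{-k}+j\rho\,4^{-k}.$$

After each of these segments, $\sqrt g$ is divided by $1+2^{-k}$.

The total $s$-length and the total decrease of $\ln g$ are both $O(\rho^{-1}\sum_{k\ge k_0}k^{-2})$. For large $k_0$, the polygon thus has $s$-length at most 1, has $g\in[1/2,1]$, and ends before $x=3/4$. We continue it to $x=1$ with its limiting slope. The resulting front is convex, and Eq. 5 applies with $J_0=[3/4,1]$.

**Part (a), choice of a block.** Let μ be large, so that $h\asymp1/\mu$. Choose $k$ with $4^{-k}\le h<4^{1-k}$. As $j$ runs through its range, $S_{k,j}/h$ increases by at least 1 in total, in increments of at most ρ. So there is a $j$ with

$$S_{k,j}/h=N-z,\qquad N\in\mathbb N,\quad N\asymp2^k,\quad\rho\le z\le2\rho.$$

Let $J$ be this block, and put $h_0=S_{k,j}/N$ and $n=m_kN$. Then $1\le h/h_0\le1+4\rho/N$. In the coordinate $u=s/h_0\in[0,n]$, measured from the left end of $J$, the corners lie at the multiples of $N$. Since $\kappa\asymp1$, property (O2) bounds the gaps of $A$ by a constant $B$.

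**Part (a), locking.** A step of $u$-length at most $B$ has at most one corner in its interior. If it has none, Eq. 14 holds with $\alpha=3$ and uniform constants, and we set $P=0$. If it has a corner at ζ, then Eq. 13 gives $\kappa=1+2^{-k}+O(h_0)$ for arguments separated by the corner, and $\kappa=1+O(h_0)$ otherwise. Hence

$$\Phi=\Delta^2/2+h_0^2P(u,u')+O(h_0^3),\qquad P(u,u')=2^{-k}(\zeta-u)(u'-\zeta).$$

Summing as in Eq. 15 and dividing by $h_0^2$ puts the cost in the form of Eq. 17. Here $0\le\varepsilon\le8\rho/N$, and $e=O(m_kh_0)=O(1/N)$ because $m_kNh_0=s(J)\le1$.

Property (P1) holds because the corners are at integers. Property (P2) holds because $N$ steps of length at most $3/2$ pass at most two corners. For (P3), the $2N$ steps cover a length of at least $N$. They therefore pass a corner, at distance at least $1/4$ from both neighboring nodes, which contributes at least $2^{-k}/16$.

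The constants $B$ and $B'$ depend only on $w$. We may thus fix $\rho=\tau_0/4$, with $\tau_0$ given by Lemma 4 for these constants. The lemma yields $|A\cap J|\ge n-C$, whereas $s(J)/h\le n-\rho m_k$. By Eq. 5,

$$D(A)\ge c\,m_k-C\ge c\sqrt\mu/\ln^2\mu.$$

**Part (b).** Fix $N$ large enough for Lemma 3. Choose $\omega>1$ with $\omega^{\alpha+1}<(1+\frac78\tau)/(1+\frac58\tau)$. For $k\ge1$, put

$$J_k=\Big[\frac1{2k+1},\frac1{2k}\Big],\qquad G_k=k^{-2}\omega^{-2k(\alpha-1)},\qquad n_k=\big\lceil|J_k|\,\omega^{2k}\big\rceil.$$

Let $g_0=G_k$ on $J_k$ and $g_0=1$ on $[3/4,1]$. In the gaps, interpolate by affine copies of a fixed smooth monotone step function that is constant near its ends. Since $G_k$ decays exponentially and the gaps shrink polynomially, $g_0$ extends to a $C^\infty$ function with $g_0(0)=0$.

Set $f_0(1)=0$. For every large $k$, add the ripple $\varphi_k$ on $J_k$ with parameters $n_k$ and $N$. Eq. 8 gives $\|\varphi_k\|_\alpha\le Ck^{-2}$, so the resulting front has $\|f\|_\alpha<\infty$.

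The value $h_0$ of the $k$-th ripple is asymptotic to $\sqrt{w(0,f(0))}\,k^{-1}\omega^{-k(\alpha+1)}$. By the choice of ω, the ranges of μ defined by Eq. 9 overlap for consecutive large $k$. Every large μ therefore satisfies Eq. 9 for some $k$, with $\mu\asymp k\,\omega^{k(\alpha+1)}$ and $k\asymp\ln\mu$. Lemma 3 gives

$$D(A)\ge cn_k\ge ck^{-2}(\mu/k)^{2/(\alpha+1)}\ge c\,\mu^{2/(\alpha+1)}/\ln^3\mu.$$

**Part (c).** Start from $f_0=1-x$. For $k\ge1$, add a ripple $\varphi_k$ on $[2^{-k-1},2^{-k}]$ with parameters $n_k$ and $N_k=\lceil K_kn_k^{(\alpha-1)/2}\rceil$. By Eq. 8, we can fix $K_k$ so that, for every choice of $n_k$, we have $\|\varphi_k\|_\alpha\le2^{-k-1}$ and $N_k$ is large enough for Lemma 3. The resulting front has the required regularity and slope.

Since $\alpha<3$, the ratio $n_k/N_k$ is large when $n_k$ is large. The real solutions μ of Eq. 9 then form an interval of length at least $cn_k/N_k\ge1$. It contains an integer $\mu_k$, and $n_k/4\le\mu_k\le C2^kn_k$. For this population size, Lemma 3 gives $D(A)\ge c_k\mu_k^{(3-\alpha)/2}$, where $c_k>0$ does not depend on the sequence $(n_i)$. It remains to choose $n_k\ge k$ so large that $\varepsilon_\mu\le c_k$ for all $\mu\ge n_k/4$. □

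### 7.6. Proof of Theorem 4

By Lemma 2, all gaps are $O(h)=O(1/\mu)$. The derivative of $I_{H,w}$ with respect to $x_1$ is therefore

$$-\int_{f(x_1)}^{r_2}w(x_1,y)\,dy+O(h),$$

which is negative for large μ. Hence $x_1=0$, and symmetrically $x_\mu=1$, as in Auger et al. (2012, Theorem 6).

Put $t_i=s(x_i)$ and $\Delta_i=t_{i+1}-t_i$. By Eq. 13, stationarity at an interior point reads

$$\int_{t_{i-1}}^{t_i}\kappa(\sigma,t_i)\,d\sigma=\int_{t_i}^{t_{i+1}}\kappa(t_i,\sigma)\,d\sigma.$$

In particular, $\Delta_i\asymp\Delta_{i-1}$. The kernel κ is $C^2$ and equals 1 on the diagonal. Let $q(t)=\partial_2\kappa(t,t)$. On the diagonal, differentiation gives $\partial_1\kappa=-q$ and $\partial_2^2\kappa-\partial_1^2\kappa=2q'$. Taylor expansion at $(t_i,t_i)$ yields, uniformly in $i$,

$$\Delta_{i-1}+\frac q2\Delta_{i-1}^2+\frac{\partial_1^2\kappa}6\Delta_{i-1}^3=\Delta_i+\frac q2\Delta_i^2+\frac{\partial_2^2\kappa}6\Delta_i^3+o(\Delta_i^3). \tag{19}$$

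Factoring $\Delta_i-\Delta_{i-1}$ out of the linear and quadratic terms shows that this difference is $O(\Delta_i^3)$. Substituting back gives $\Delta_i-\Delta_{i-1}=-q'(t_i)\Delta_i^3/3+o(\Delta_i^3)$. Dividing by $\Delta_i\Delta_{i-1}$, we obtain

$$\frac1{\Delta_i}-\frac1{\Delta_{i-1}}=\frac{q(t_i)-q(t_{i-1})}3+o(\Delta_{i-1}). \tag{20}$$

Summation gives $1/\Delta_i=\Lambda+q(t_i)/3+o(1)$, with Λ independent of $i$. Multiplying by $\Delta_i$ and summing again gives

$$i-1=\Lambda t_i+\frac13\int_0^{t_i}q+o(1).$$

Logarithmic differentiation of κ in Eq. 13 shows that $q=3\beta(X)X'$. The integral term thus equals $\int_0^{x_i}\beta$. Taking $i=\mu$ gives $\Lambda L=\mu-1-\bar\beta+o(1)$, and Eq. 11 follows. □

### 7.7. Proof of Theorem 5

By (O3), $h\to0$ as $\mu\to\infty$, uniformly in the reference point. Let $d(t)=\min(t,L-t)$. Near the extreme $e$, we have $d(s(x))\asymp|x-e|^{(p_e+1)/2}$. The arc from $e$ to $x$ thus has a bounding box of area $\asymp d(s(x))^2$.

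Rescaling the arc $[t-d(t)/2,\,t+d(t)/2]$ with unit $g(X(t))$ gives a slope that is bounded above and away from zero, with bounded $C^3$ norm. For arguments in this arc, it follows that $\kappa\asymp1$ and that the derivatives of κ of order $j\le3$ are $O(d(t)^{-j})$. By (O2), all gaps within the arc are $O(h)$.

Fix a large constant $K$, and let $t_a<\dots<t_b$ be the $s$-coordinates of the points of $A$ with $d(t_i)\ge Kh$. Each of them has neighbors within $O(h)$ on both sides, and $d(t_a)\asymp d(t_b)\asymp h$. The two arcs outside $[t_a,t_b]$ are negligible and hence contain $O(1)$ points.

For $a\le i\le b$, Eq. 19 holds with remainder $O(\Delta_i^4/d(t_i)^3)$. The choice of $K$ makes $|q(t_i)|(\Delta_{i-1}+\Delta_i)$ small. The computation of Appendix 7.6 therefore gives Eq. 20 with remainder $O(h\Delta_{i-1}/d(t_i)^3)$. Summing from a point nearest to $L/2$ yields

$$1/\Delta_i=\Lambda+q(t_i)/3+O\big(h/d(t_i)^2\big).$$

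We multiply by $\Delta_i$ and sum again. The accumulated remainder and the error of the Riemann sum for $q$ are both $O(h\int_{t_a}^{t_b}d(t)^{-2}dt)=O(1)$. Consequently,

$$j-i=\Lambda(t_j-t_i)+\int_{x_i}^{x_j}\beta+O(1)\qquad(a\le i\le j\le b).$$

Comparison with Lemma 2 on $[1/4,3/4]$, with $\alpha=3$, shows that $\Lambda=1/h+O(1)$.

The weight term in Eq. 10 is integrable on $[0,1]$, so $\int_{x_i}^{x_j}\beta=\frac16\ln\big(g(x_i)/g(x_j)\big)+O(1)$. Moreover,

$$g(x_a)\asymp h^{2(p_0-1)/(p_0+1)},\qquad g(x_b)\asymp h^{2(p_1-1)/(p_1+1)}.$$

For fixed $x\in(0,1)$, we conclude that

$$|A\cap[0,x]|=\frac{s(x)}h+\gamma_0\ln\frac1h+O(1),\qquad\mu=\frac Lh+(\gamma_0+\gamma_1)\ln\frac1h+O(1).$$

The second identity implies $\ln(1/h)=\ln\mu+O(1)$. Subtracting $F(x)$ times the second identity from the first gives Eq. 12. □
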